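\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator*{\argmax}{argmax}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\im}{im}

\begin{document}

\title{An Elementary Proof of the Controllability Criterion for a Single
Follow-the-Regularized-Leader Learner}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A player who faces a continuous-time follow-the-regularized-leader (FTRL)
learner in a finite game can use its own mixed strategy as a control
input. Zhang, Du, and Dong proved that the learner can be steered between
any two fully mixed strategies, staying fully mixed on the way, exactly
when the controller has a fully mixed neutralizing strategy and the
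projected payoff matrix maps onto the tangent space of the learner's
simplex.

We give a short proof of this two-player criterion, for every convex
regularizer that is $C^2$ with positive definite Hessian on the relative
interior of the simplex. The neutralizing strategy is the controller's
average play over a round trip, and the steering control is constructed
directly. The proof uses no separation theorem and no result from control
theory. Its most advanced tool is the inverse function theorem.
\end{abstract}

\section{Introduction}

An FTRL learner keeps a running total of the payoff of each action and
converts these totals into a mixed strategy. In a two-player game, the
totals are produced by the opponent's play. An opponent who knows the
learning rule therefore acts as a controller, and one can ask whether it
can lead the learner wherever it likes.

Zhang, Du, and Dong~\cite[Theorem~1]{zdd} answered this question for
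regularizers with positive definite Hessian. A learner with $n$ actions
can be steered throughout the interior of its simplex if and only if two
conditions hold: some fully mixed controller strategy makes the learner
indifferent, and the projected payoff matrix has rank $n-1$. Their proof
belongs to geometric control. It builds a change of coordinates from the
KKT system, obtains the first condition from a separating hyperplane, and
deduces sufficiency from the Chow--Rashevskii theorem and the
local-to-global theorem of~\cite{boscain}.

This paper reads the whole criterion off one identity: the change in the
gradient of the regularizer is a linear function of the total time that
the controller has spent on each action. Our contribution consists of two
simplifications. First, for necessity, we let the controller play
uniformly for a moment and then bring the learner back. Its average play
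over this round trip is the required fully mixed strategy, so nothing has
to be separated. Second, for sufficiency, we solve a linear equation for
the time to spend on each action, and make these times positive by adding
a multiple of that strategy. This replaces both controllability theorems
and produces the control itself.

We prove both directions, for all payoff matrices and with the same
notion of controllability as in~\cite{zdd}. The two sufficient conditions
for several learners in~\cite{zdd} are separate results and are not
treated here.

\section{Related Works}

\subsection{Controllability of FTRL}
The closest work is~\cite{zdd}, to which the model and the theorem are
due. Its revision~\cite{zdd2} obtains the change of coordinates from the
inverse function theorem, and our Lemma~\ref{lem:identity} is a condensed
form of that argument. The revision also points out that the available
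velocities must surround the origin, and it takes a global form of
Chow--Rashevskii as its control-theoretic tool. We have consulted the
revision up to the statement of the theorem, so comparisons with
individual steps of the theorem's proof refer to~\cite{zdd}.

\subsection{Strategizing Against Learners}
Deng, Schneider, and Sivan~\cite{deng} describe play against a mean-based
learner as a control problem in the space of cumulative payoffs. Assos,
Dagan, and Daskalakis~\cite{assos} and Su and
Vlatakis-Gkaragkounis~\cite{su} use the fact that the final state of a
continuous-time learner depends only on the integral of its opponent's
play. Their aim is to maximize the opponent's payoff. We apply the same
fact to reachability.

\subsection{Game Dynamics and Positive Controls}
The ingredients of our proof are classical. The gradient of the
regularizer is a standard coordinate for Hessian flows and regularized
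learning~\cite{alvarez,mertikopoulos}. Averaging over a closed orbit to
find an interior equilibrium is familiar from Lotka--Volterra and
replicator dynamics~\cite{hofbauer}. The algebra behind our argument is
the fact that finitely many vectors positively span a space exactly when
they span it and have a vanishing combination with strictly positive
coefficients~\cite{davis}. Linear systems with positive controls were
studied in general by Brammer~\cite{brammer}. We borrow these ideas, but
invoke none of the cited results.

\section{Notation}

We write $\Delta_n\subset\bbR^n$ for the probability simplex and
$\Delta_n^\circ$ for its relative interior, whose points are called
fully mixed. The all-ones vector is $\one$. The tangent space of
$\Delta_n$ is $H:=\{v\in\bbR^n:\langle v,\one\rangle=0\}$, and $P_H$ is
the orthogonal projection onto $H$. The differential of a map $F$ is $DF$.

\section{Preliminaries}

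\subsection{Finite Games}
The learner has $n$ actions and the controller has $m$. The learner's
payoffs form a matrix $A\in\bbR^{n\times m}$. When the controller plays
$u\in\Delta_m$, the learner's actions earn the payoffs $Au$. We set
\[
B:=P_HA .
\]

\subsection{Continuous-Time FTRL}
The learner accumulates payoffs according to $\dot y=Au$ and plays
$x=Q(y)$, where
\begin{equation}\label{eq:Q}
Q(y):=\argmax_{x'\in\Delta_n}\ \bigl\{\langle x',y\rangle-h(x')\bigr\}.
\end{equation}

\begin{assumption}\label{asm:h}
The regularizer $h:\Delta_n\to\bbR$ is convex. On $\Delta_n^\circ$ it is
$C^2$, and its Hessian is positive definite on $H$.
\end{assumption}

This covers the regularizers of~\cite{zdd,zdd2}, which are $C^\infty$ in
the interior with positive definite Hessian. Strict convexity on the
closed simplex is used in the proof of~\cite[Lemma~2]{zdd} and is listed
in~\cite[Assumption~1]{zdd2}.

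Let $g:\Delta_n^\circ\to H$ be the gradient of $h$ along the simplex. If
$h$ is the restriction of a differentiable function of $n$ variables,
then $g=P_H\nabla h$. The differential $Dg(x):H\to H$ is the Hessian, so
it is invertible. Put $M:=g(\Delta_n^\circ)$.

\section{Problem Formulation}

The two-player control system of~\cite{zdd} is
\begin{equation}\label{eq:system}
\dot x=DQ(g(x))\,Au,\qquad x\in\Delta_n^\circ,\quad u\in\Delta_m .
\end{equation}
Controls are piecewise constant with finitely many pieces. A
\emph{trajectory} is a solution of~\eqref{eq:system} that stays in
$\Delta_n^\circ$. The system is \emph{controllable} if, for all
$x_0,x_\star\in\Delta_n^\circ$, some trajectory leads from $x_0$ to
$x_\star$ in finite time.

The following lemma integrates the system. Its proof, given in the next
section, also shows that the right-hand side of~\eqref{eq:system} is well
defined.

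\begin{lemma}\label{lem:identity}
Under Assumption~\ref{asm:h}, $g$ is injective and $M$ is open in $H$. A
curve $x:[0,T]\to\Delta_n^\circ$ is a trajectory for the control
$u(\cdot)$ if and only if
\begin{equation}\label{eq:identity}
g(x(t))-g(x(0))=B\int_0^t u(s)\,ds,\qquad 0\le t\le T .
\end{equation}
\end{lemma}

\section{Main Results}

\begin{definition}[Neutralizing strategy~\cite{zdd}]
We call $u_0\in\Delta_m$ neutralizing if all entries of $Au_0$ are equal,
that is, if $Bu_0=0$.
\end{definition}

\begin{theorem}[Zhang, Du, and Dong]\label{thm:main}
Under Assumption~\ref{asm:h}, controllability of~\eqref{eq:system} is
equivalent to the following two conditions together:
\begin{enumerate}
\item some $u_0\in\Delta_m^\circ$ is neutralizing;
\item $\rank(P_HA)=n-1$, that is, $\im B=H$.
\end{enumerate}
\end{theorem}

We prove the lemma first and then the theorem.

\begin{proof}[Proof of Lemma~\ref{lem:identity}]
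Let $x\in\Delta_n^\circ$ and $P_Hy=g(x)$. Along the simplex, the concave
objective in~\eqref{eq:Q} has zero gradient and negative definite Hessian
at $x$. Hence $x$ is its unique maximizer: $Q(y)=x$. In particular
$Q(g(x))=x$, so $g$ is injective. By the inverse function theorem, $M$ is
open and $g^{-1}$ is $C^1$. Differentiating $Q(y)=g^{-1}(P_Hy)$ on the
open set $\{y:P_Hy\in M\}$ gives $DQ(g(x))=Dg(x)^{-1}P_H$.
Thus~\eqref{eq:system} says that $\frac{d}{dt}g(x)=Bu$, which
is~\eqref{eq:identity}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $w\in\bbR^m$ with positive entries, to \emph{play $w$} is to hold the
strategy $w/\langle w,\one\rangle$ for time $\langle w,\one\rangle$. By
Lemma~\ref{lem:identity}, this moves $z=g(x)$ along the segment from $z$
to $z+Bw$, provided that the segment lies in $M$.

\smallskip
\noindent\emph{Step 1: Controllability implies 1).}
Start from any $x_0$ and play $\varepsilon\one$, which is possible for
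small $\varepsilon>0$ because $M$ is open. Then steer back to $x_0$. Let
\[
u_0:=\frac1T\int_0^T u(s)\,ds\in\Delta_m
\]
be the average control over this round trip. Each entry of $u_0$ is at
least $\varepsilon/T$, and $Bu_0=0$ by~\eqref{eq:identity}.

\smallskip
\noindent\emph{Step 2: Controllability implies 2).}
Every state can be reached from $x_0$, so~\eqref{eq:identity} gives
$M-g(x_0)\subset\im B$. The subspace $\im B$ thus contains a nonempty
open subset of $H$, and so it equals $H$.

\smallskip
\noindent\emph{Step 3: Conditions 1) and 2) imply controllability.}
Consider a segment from $z$ to $z'$ that lies in $M$. By 2), the equation
$Bw=z'-z$ has a solution $w$. By 1), for large $c$ the vector $w+cu_0$ is
a solution with positive entries. Playing it traverses the segment.

Now let $x_0,x_\star\in\Delta_n^\circ$. The path
$\gamma(s):=g((1-s)x_0+sx_\star)$, $0\le s\le1$, has compact image in the
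open set $M$. Hence, for some $\delta>0$, $M$ contains the $\delta$-ball
in $H$ about every $\gamma(s)$. For large $K$, consecutive points
$\gamma(k/K)$, $k=0,\dots,K$, are less than $\delta$ apart, so the
segments joining them lie in $M$. Traversing these segments in order
takes $g(x_0)$ to $g(x_\star)$, and therefore $x_0$ to $x_\star$.
\end{proof}

\begin{remark}\label{rmk:convex}
If 1) and 2) hold and $M$ is convex, one segment is enough, so a constant
control reaches any target. The set $M$ is convex for the entropic
regularizer, where $M=H$, and for $h(x)=\frac12\|x\|^2$, where
$M=\Delta_n^\circ-\frac1n\one$.
\end{remark}

\section{Examples}

The examples illustrate the proof and are not needed for it. Both payoff
matrices are taken from~\cite{zdd}.

\subsection{Rock-Paper-Scissors}
Let
\[
A=B=\begin{bmatrix}0&-1&1\\1&0&-1\\-1&1&0\end{bmatrix},
\qquad h(x)=\sum_i x_i\log x_i .
\]
To go from the uniform strategy to $(\frac12,\frac14,\frac14)$, the
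vector $g(x)=P_H\log x$ must change by
$(\frac23,-\frac13,-\frac13)\log2$. This equals $Bw$ for
$w=(0,-\frac13,\frac13)\log2$. The uniform strategy $u_0$ is
neutralizing, and $w+(2\log 2)u_0=(\frac23,\frac13,1)\log2$ is positive.
The controller therefore reaches the target by holding
$(\frac13,\frac16,\frac12)$ for time $2\log2$.

\subsection{A Game That Cannot Be Steered}
Change the lower right entry of $A$ to $3$. The first row of $B$ becomes
$(0,-1,0)$. By~\eqref{eq:identity}, the first coordinate of $g(x)$ drops
by exactly the time spent on the controller's second action, and never
rises. The round trip of Step~1 cannot be completed, so the system is not
controllable.

\subsection{A Regularizer That Forces Switching}
The subdivision in Step~3 cannot be dropped in general. Take $n=3$ and
$h(x)=\frac13\sum_i x_i^3$, so that $g(x)=P_H(x_1^2,x_2^2,x_3^2)$. Let
$a=(0.8,0.1,0.1)$ and $b=(0.1,0.8,0.1)$. A point $x\in\Delta_3^\circ$
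with $g(x)=\frac12(g(a)+g(b))$ would satisfy
\[
x_1^2=x_2^2=x_3^2+0.315>\tfrac14 ,
\]
and hence $x_1+x_2>1$. So the segment from $g(a)$ to $g(b)$ leaves $M$.
Whatever the payoff matrix, no constant control steers $a$ to $b$ inside
$\Delta_3^\circ$.

\section{Conclusion and Further Discussions}

Under Assumption~\ref{asm:h}, the two-player criterion follows from the
identity~\eqref{eq:identity} and the openness of $M$. A round trip yields
the neutralizing strategy, and adding a multiple of that strategy turns
the solution of a linear equation into an admissible control.

The argument depends on $B$ being constant. When several learners
interact, their payoff matrices vary with the state, and the order of the
controller's moves matters as well as their durations. That is the
setting in which the Lie brackets of~\cite{zdd} supply new directions of
motion.

\begin{thebibliography}{11}

\bibitem{alvarez}
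F.~Alvarez, J.~Bolte, and O.~Brahic, ``Hessian Riemannian gradient flows
in convex programming,'' \emph{SIAM J. Control Optim.}, vol.~43,
pp.~477--501, 2004.

\bibitem{assos}
A.~Assos, Y.~Dagan, and C.~Daskalakis, ``Maximizing utility in
multi-agent environments by anticipating the behavior of other
learners,'' arXiv:2407.04889, 2024.

\bibitem{boscain}
U.~Boscain, D.~Cannarsa, V.~Franceschi, and M.~Sigalotti, ``Local
controllability does imply global controllability,'' \emph{C. R. Math.},
vol.~361, pp.~1813--1822, 2023.

\bibitem{brammer}
R.~F. Brammer, ``Controllability in linear autonomous systems with
positive controllers,'' \emph{SIAM J. Control}, vol.~10, pp.~339--353,
1972.

\bibitem{davis}
C.~Davis, ``Theory of positive linear dependence,'' \emph{Amer. J.
Math.}, vol.~76, pp.~733--746, 1954.

\bibitem{deng}
Y.~Deng, J.~Schneider, and B.~Sivan, ``Strategizing against no-regret
learners,'' in \emph{Advances in Neural Information Processing Systems},
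2019.

\bibitem{hofbauer}
J.~Hofbauer and K.~Sigmund, \emph{Evolutionary Games and Population
Dynamics}. Cambridge University Press, 1998.

\bibitem{mertikopoulos}
P.~Mertikopoulos and W.~H. Sandholm, ``Learning in games via
reinforcement and regularization,'' \emph{Math. Oper. Res.}, vol.~41,
pp.~1297--1324, 2016.

\bibitem{su}
Y.~Su and E.-V. Vlatakis-Gkaragkounis, ``No coin left behind: Maximizing
strategic surplus against no-regret dynamics,'' arXiv:2604.05129, 2026.

\bibitem{zdd}
H.~Zhang, S.~Du, and R.~Dong, ``A controllability perspective on steering
follow-the-regularized-leader learners in games,'' arXiv:2603.27081,
version of March 2026.

\bibitem{zdd2}
H.~Zhang, S.~Du, and R.~Dong, revised version of~\cite{zdd},
arXiv:2603.27081.

\end{thebibliography}

\end{document}
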